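\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbf{R}}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1.}\ }
\newcommand{\done}{\hfill$\blacksquare$\par\medskip}

\begin{document}

\begin{center}
{\Large\bf Regular Certainty-Equivalence Laws Need Exactly Three Auxiliary States for Attitude Tracking over Switching Acyclic Graphs}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\noindent\small{\bf Abstract}: This paper studies attitude tracking by spacecraft with unknown inertia matrices when the communication graph switches. As in the controller of Li and Duan, each spacecraft receives only weighted averages of its neighbors' attitudes, rates and accelerations. A lower bound is proved for regular certainty-equivalence laws. These are smooth time-invariant laws that are exponentially stable and do not adapt to first order at rest, track exactly with an exact estimate, and satisfy an $L^2$ error bound. Every such law with fewer than three states besides its estimate fails already for two spacecraft and one alternating weight. For any switching times whose gaps tend to infinity, and almost every small initial error, some arbitrarily small smooth reference is not tracked. Three auxiliary states give global tracking on all acyclic leader-rooted graphs with any positive dwell time. For the Li--Duan controller, consider also finite families of such graphs connected by changes at one spacecraft at a time. Some dwell time ensures stability for all periodic exciting references if and only if the union of the family is acyclic.}

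\section{Introduction}

Attitude coordination of spacecraft with unknown inertia has been widely studied. Li and Duan \cite{ld} proposed a particularly economical controller. Each spacecraft takes the weighted average of its neighbors' attitudes as its desired trajectory and applies the adaptive law of \cite{sl}. The controller is smooth, has no state other than six inertia estimates, and needs no model of the reference. Its Lyapunov analysis treats each spacecraft separately, whatever the graph. Since slow switching preserves exponential stability \cite{hm}, one might expect its tracking theorem to extend from fixed graphs to slowly switching ones.

Existing results for switching graphs use additional structure. In \cite{lh}, the leader is generated by a linear system and the agents exchange observer states. In \cite{yay}, a finite-time observer is combined with lower bounds on the gains and on the dwell time. In \cite{wang,wrc,mei}, each agent has a dynamic reference velocity or a reference model, which avoids differentiating discontinuous weights. For switched linear plants, adaptive tracking under dwell-time conditions is treated in \cite{st,ydb}. These works give sufficient conditions and do not show that the extra dynamics are needed. Parameter drift caused by external disturbances is classical \cite{ik}. In the present problem there is no disturbance, and neither the plants nor the control laws switch.

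This paper determines how much must be added to the controller of \cite{ld}, within the class of regular certainty-equivalence laws (Definition 2). Such a law must feed all three components of the averaged acceleration into auxiliary states. Otherwise one switching weight destroys asymptotic tracking, however rarely it switches (Theorem 1). Three auxiliary states suffice on acyclic graphs (Theorem 3). That construction adapts the dynamic feedback of \cite{wang,wrc}, and the main contribution is the matching lower bound. The references used in Theorem 1 are not periodic. For periodic exciting references, the controller of \cite{ld} tolerates every positive dwell time if the union of the graphs is acyclic. If the union has a cycle and the family is connected by changes at single spacecraft, no dwell time ensures stability for all such references (Theorem 2). To the author's knowledge, no necessary condition of either kind has appeared before.

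Section 2 introduces the model and two lemmas. Sections 3, 4 and 5 prove the three theorems. Section 6 works out an example, and Section 7 concludes.

Throughout, $|\cdot|$ is the Euclidean norm, $S(a)b=a\times b$, and $\otimes$ is the Kronecker product. Smooth means $C^\infty$. For $\zeta\in\R^6$, $J(\zeta)$ is the symmetric $3\times3$ matrix with independent entries $\zeta$, and $L(a)$ is defined by $L(a)\zeta=J(\zeta)a$. A \emph{maneuver} is a smooth, compactly supported function $r:\R\to\R^3$. The \emph{size} of a function $r$ is $\sup_t\max\{|r|,|\dot r|,|\ddot r|\}$.

\section{Preliminaries and Problem Formulation}

In Modified Rodrigues Parameters, spacecraft $i=1,\dots,N$ obeys
\begin{equation}\label{plant}
J_i\dot\omega_i=-S(\omega_i)J_i\omega_i+u_i,\qquad \dot\sigma_i=G(\sigma_i)\omega_i,
\end{equation}
where $J_i=J(\theta_i)$ is constant, positive definite and unknown, and
$$G(\sigma)=\tfrac14\big[(1-|\sigma|^2)I+2S(\sigma)+2\sigma\sigma^T\big].$$
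One has $G^TG=\ell^2I$ with $\ell(\sigma)=(1+|\sigma|^2)/4$. Equivalently, $H_i\ddot\sigma_i+C_i\dot\sigma_i=G^{-T}u_i$, where
$$H_i=G^{-T}J_iG^{-1},\qquad C_i=-H_i\dot GG^{-1}-G^{-T}S(J_i\omega_i)G^{-1}.$$

\head{Property 1} $\lambda_{\min}(J_i)\,\ell(\sigma_i)^{-2}I\le H_i\le16\lambda_{\max}(J_i)I$.

\head{Property 2} $\dot H_i-2C_i$ is skew symmetric.

\head{Property 3} $H_ia+C_iv=Y(\sigma_i,\dot\sigma_i,v,a)\theta_i$ for a known matrix $Y$ that is linear in $(v,a)$.

\medskip
The virtual leader is node $0$, with attitude $\sigma_0=\sigma^r$. A graph is given by weights $w_{ij}\ge0$ with $\sum_{j=0}^Nw_{ij}=1$ for $i\ge1$, and has an edge from $j$ to $i$ when $w_{ij}>0$. It is \emph{admissible} if it has no directed cycle. The leader is then the root of a spanning tree. Spacecraft $i$ measures $\sigma_i,\omega_i$ and receives
$$p_i=(\sigma_i^d,\dot\sigma_i^d,\ddot\sigma_i^d)=\sum_{j=0}^Nw_{ij}(\sigma_j,\dot\sigma_j,\ddot\sigma_j).$$
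On an admissible graph the accelerations can be evaluated one after another. No algebraic loop arises, and the weights are never differentiated. A switching signal has \emph{dwell time} $\tau_d$ if its switches are at least $\tau_d$ apart.

Put $e_i=\sigma_i-\sigma_i^d$ and $\tilde\sigma_i=\sigma_i-\sigma^r$. Then $e=(\mathcal L\otimes I)\tilde\sigma$, where $\mathcal L=I-W$ and $W=(w_{ij})_{i,j=1}^N$. For an estimate $\hat\theta_i$, put $\zeta_i=\hat\theta_i-\theta_i$, and write $T_i(\zeta)=J_i^{-1}J(\zeta)$.

\head{Definition 1} The attitude tracking problem is solved if, for every initial state and every $C^2$ reference of finite size, the solution is bounded and $\tilde\sigma_i\to0$, $\dot{\tilde\sigma}_i\to0$ for all $i$.

\medskip
The controller of \cite{ld} is
\begin{equation}\label{ld}
s_i=\dot e_i+\Lambda_ie_i,\qquad u_i=G^T(Y_i\hat\theta_i-K_is_i),\qquad \dot{\hat\theta}_i=-\Gamma_iY_i^Ts_i,
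\end{equation}
where $Y_i=Y(\sigma_i,\dot\sigma_i,\dot\sigma_i^d-\Lambda_ie_i,\ddot\sigma_i^d-\Lambda_i\dot e_i)$ and the gains are symmetric positive definite. Between switches,
\begin{equation}\label{lyap}
V_i=\tfrac12s_i^TH_is_i+\tfrac12\zeta_i^T\Gamma_i^{-1}\zeta_i\quad\text{satisfies}\quad \dot V_i=-s_i^TK_is_i .
\end{equation}

A switch is \emph{elementary at $i$} if it changes the weights of spacecraft $i$ only. A family of graphs is \emph{connected} if any two members are joined by elementary switches within the family.

\head{Lemma 1} (a) An elementary switch at $i$ between admissible graphs adds $\sum_jc_j(e_j,\dot e_j)$ to $(e_i,\dot e_i)$ and leaves the other errors unchanged. Here $c\in\R^N$ is nonzero and $c_i=0$. The reverse switch has vector $-c$.

(b) If the union of a finite connected family of admissible graphs has a cycle, there is a nonempty set $\mathcal I$ such that each $i\in\mathcal I$ has an elementary switch in the family with $c_j\ne0$ for some $j\in\mathcal I$.

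\head{Proof} (a) The switch multiplies the errors by $M=\mathcal L'\mathcal L^{-1}$. The only nonzero row of $M-I$ is row $i$; call it $c^T$. Admissible graphs have $\det\mathcal L=1$, so $1=\det M=1+c_i$. Hence $(M-I)^2=0$ and $M^{-1}=I-(M-I)$.

(b) Otherwise the relation ``some elementary switch at $i$ has $c_j\neq0$'' has no cycle, and all the matrices $M$ are unit lower triangular in one ordering. By connectedness, so is $\mathcal L'\mathcal L^{-1}$ for any two members. Averaging over $\mathcal L'$ gives $\det(I-\bar W)=1$, where $\bar W$ is the mean of the matrices $W$. This matrix is substochastic and every node is reachable from the leader, so its spectral radius is less than one. Thus $\log\det(I-\bar W)=-\sum_{n\ge1}\operatorname{tr}\bar W^n/n$. This is negative when the union has a cycle, a contradiction. \done

The next lemma is the standard asymptotic-phase theorem for an attracting manifold of equilibria.

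\head{Lemma 2 \cite{fen}} Let a smooth vector field vanish on a linear subspace $\mathcal Z$ near the origin, and let its Jacobian at the origin induce a Hurwitz map on the quotient by $\mathcal Z$. Then the solution from any small $y$ remains $O(|y|)$ and converges to a point of $\mathcal Z$. Its distance from $\mathcal Z$ decays exponentially, with uniform constants. The limit is a $C^1$ function of $y$. Being the identity on $\mathcal Z$, this function is a submersion into $\mathcal Z$ near the origin.

\section{Distributed Adaptive Attitude Tracking with One Switching Weight}

This section proves the lower bound. The class of controllers is defined first. Omitting the index $i$, consider laws
\begin{equation}\label{law}
u=h(x,p,\hat\theta),\qquad \dot\eta=f(x,p,\hat\theta),\qquad \dot{\hat\theta}=g(x,p,\hat\theta),\qquad x=(e,\dot e,\eta),
\end{equation}
where the \emph{auxiliary state} $\eta$ has any finite dimension.

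\head{Definition 2} The law \eqref{law} is a \emph{regular certainty-equivalence law} at $\theta$ if it is smooth near $(0,0,\theta)$ and has the following properties on a single spacecraft.
\begin{itemize}
\item[(A1)] At $(x,p)=0$, the maps $h,f,g$ and the first derivatives of $g$ vanish for all $\hat\theta$ near $\theta$. With inertia $\theta$, $p=0$ and $\hat\theta$ frozen at $\theta$, the point $x=0$ is exponentially stable.
\item[(A2)] With any inertia $\vartheta$ near $\theta$, the solution started at rest with $x=0$ and $\hat\theta=\vartheta$ has $e\equiv0$ and $\hat\theta\equiv\vartheta$, whenever $\sigma^d$ is a maneuver of small enough size.
\item[(A3)] With inertia $\theta$, there is a constant $c_0$ such that the solution started at rest with $x=0$ and small $\zeta(0)$ has $\int|e|^2dt\le c_0|\zeta(0)|^2$, whenever $\sigma^d$ is a maneuver of small enough size.
\end{itemize}
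Its \emph{acceleration rank} is the rank of $F(0)$, where $F(\zeta)=\frac{\partial f}{\partial\ddot\sigma^d}(0,0,\theta+\zeta)$.

\medskip
The condition on $g$ in (A1) holds whenever the update is a regressor times an error and both vanish at rest. By \eqref{lyap}, the law \eqref{ld} is regular. Its acceleration rank is zero, and in general the rank is at most $\dim\eta$.

Consider two spacecraft with regular laws, possibly different, and
\begin{equation}\label{net}
\sigma_1^d=\sigma^r,\qquad \sigma_2^d=(1-\gamma)\sigma^r+\gamma\sigma_1 .
\end{equation}
The weight $\gamma$ alternates between two distinct values $\gamma_0,\gamma_1\in[0,1]$ at times $t_1<t_2<\cdots$ with $t_{n+1}-t_n\to\infty$.

The mechanism of failure is as follows. A brief pulse of the reference gives spacecraft 1 a rate error and then takes it back, so spacecraft 1 learns almost nothing. If $\gamma$ switches in the middle of the pulse, spacecraft 2 is left with a rate error, which it attributes to its own inertia. Repeating this lets an arbitrarily small error in $\hat\theta_1$ move $\hat\theta_2$ by a fixed amount.

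Write $x=(x_1,x_2)$ and $z=(\zeta_1,\zeta_2)$. The analysis takes place in a fixed small neighborhood of $(x,z)=0$. When $\sigma^r=0$ and $\gamma$ is constant, (A1) and the cascade structure allow Lemma 2 to be applied with $\mathcal Z=\{x=0\}$. A switch acts linearly on $x$, so every long enough gap, together with the switch ending it, halves $|x|$. Also $\dot z=O(|x|^2)$. Hence, once the gaps are long, holding the reference at zero makes $x$ tend to zero and $z$ converge. The limit is called the \emph{rest value} of $z$.

\medskip
\noindent\emph{First-order responses.} For one spacecraft, freeze $\hat\theta=\theta+\zeta$ and linearize at $(x,p)=0$. The plant becomes $4J\ddot\sigma=u$. With $d=\sigma^d$ and $X=(e,\dot e,\eta,d,\dot d)$, write the result as
$$\dot X=A(\zeta)X+B(\zeta)\ddot d .$$
By (A1), $e^{A(\zeta)t}$ decays exponentially on vectors with $d=\dot d=0$. Let $q_\zeta(X,\ddot d)$ be the quadratic Taylor term of $g$ in $(x,p)$.

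Let $X^0$ be the first-order response to a maneuver $d=r$ when the true inertia equals $\hat\theta$; call it the \emph{ideal} response. Apply (A2) to $\delta r$ and let $\delta\to0$. Along $X^0$, this shows that $e=0$, that the linear part of $h$ equals $4J(\hat\theta)\ddot r$, and that $q_\zeta=0$. The value of $\ddot r$ at one instant can be changed at will with an arbitrarily small change of $X^0$. Therefore, for all $a\in\R^3$,
\begin{equation}\label{struct}
\begin{gathered}
B(\zeta)a=(0,\,T(\zeta)a,\,F(\zeta)a,\,0,\,a),\\
q_\zeta(X,a)=Q_\zeta(X)+P_\zeta(a,X),\qquad Q_\zeta(X^0)=P_\zeta(a,X^0)=0,
\end{gathered}
\end{equation}
where $Q_\zeta$ is quadratic and $P_\zeta$ is bilinear. In particular, $q_\zeta$ has no term quadratic in $a$. With $\iota a=(0,a,0,0,0)$, the response for the true inertia is
\begin{equation}\label{resp}
X(t)=X^0(t)+\int_{-\infty}^te^{A(\zeta)(t-t')}\iota T(\zeta)\ddot r(t')\,dt' .
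\end{equation}
If the $e$-component of this integral vanishes identically, its $\eta$-component solves a homogeneous equation from zero, so the whole integral vanishes. Thus $e\equiv0$ exactly when $\zeta$ lies in
$$\mathcal Z_r=\{\zeta: J(\zeta)\ddot r\equiv0\}.$$

A \emph{move} is a maneuver $r$, performed either with $\gamma=\gamma_0$ throughout or with one switch at its time origin. To perform it at \emph{amplitude} $\delta$ is to use $\delta r$ as the reference. Its \emph{drift} is the smooth vector field $\Psi=(\Psi_1,\Psi_2)$ given by
$$\Psi_i(z)=\int_{-\infty}^\infty q_{\zeta_i}(X_i,\ddot d_i)\,dt,$$
where $X_1,X_2$ are the first-order responses to $d_1=r$ and $d_2=r+\gamma e_1$. The following lemma is a form of averaging.

\head{Lemma 3} A fixed move at amplitude $\delta$, started with $|x|\le\delta^2$ and followed by a long enough pause, changes $z$ by $\delta^2\Psi(z)+O(\delta^3)$. During the move and the pause, $x$ differs from $\delta$ times its first-order response by $O(\delta^2e^{-\alpha t})$ for some $\alpha>0$. These estimates are uniform in $z$.

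Now let $\Psi$ be the drift of a move without a switch, or the total drift of two moves with opposite switches. Any solution of $dz/d\lambda=\Psi(z)$ on a compact interval that starts at the current rest value and stays in the neighborhood can be followed to any accuracy. This takes finitely many repetitions, at any small enough amplitude.

\head{Proof} On a bounded interval containing the support of $r$, Gronwall's inequality gives $x=O(\delta)$. By (A1), $z$ varies by $O(\delta^2)$. The terms omitted from the frozen linear system are thus $O(\delta^2)$, and the jump at a switch is linear. After that interval $x=O(\delta e^{-\alpha t})$, and variation of constants gives the estimate on $x$. Hence $\dot\zeta_i=\delta^2q_{\zeta_i}(X_i,\ddot d_i)+O(\delta^3e^{-\alpha t})$. After a pause of order $\log(1/\delta)$, the change of $z$ is as stated and $|x|\le\delta^2$ again.

Repetition is therefore Euler's method with step $\delta^2$ and local error $O(\delta^3)$, which converges. The required pauses fit between switches if one first waits at rest until all remaining gaps are long enough. \done

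\head{Lemma 4} For one spacecraft following a maneuver $r$, the drift vanishes on $\mathcal Z_r$. Its Jacobian $D$ at zero induces a Hurwitz map on $\R^6/\mathcal Z_r$, and
\begin{equation}\label{D}
D\zeta=\int U(t)T(\zeta)\ddot r(t)\,dt,\qquad
U(t)k=\int_t^\infty\partial_Xq_0\big(X^0(t'),\ddot r(t')\big)\,e^{A(0)(t'-t)}\iota k\,dt' .
\end{equation}

\head{Proof} The first claim and \eqref{D} follow by substituting \eqref{resp} into $q_\zeta$, which vanishes along $X^0$. Let $E(\zeta)=\int|e|^2dt$ for the response \eqref{resp}. Then $E=E_0+O(|\zeta|^3)$, where $E_0$ is a nonnegative quadratic form. Its null space is $\mathcal Z_r$, by the argument following \eqref{resp}.

Repeat the maneuver as in Lemma 3. Each repetition contributes $\delta^2E+O(\delta^3)$ to the integral in (A3). Letting $\delta\to0$ gives
$$\int_0^{\bar\lambda}E(\zeta(\lambda))\,d\lambda\le c_0|\zeta(0)|^2$$
along small solutions of the drift equation. Scaling $\zeta(0)$ to zero and then letting $\bar\lambda\to\infty$ gives $\int_0^\infty E_0(e^{D\lambda}\zeta)\,d\lambda<\infty$ for all $\zeta$. Since $E_0$ is positive definite on the quotient, the induced map is Hurwitz. \done

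For the pair \eqref{net} and a move without a switch, the drift thus vanishes on $\mathcal Z_r\times\mathcal Z_r$. Its Jacobian is block triangular, with diagonal blocks given by Lemma 4, so Lemma 2 applies to it.

Fix a smooth $\beta$ supported in $(-1,1)$ with $\beta'(0)=1$. The \emph{pulse} of width $\tau$ and vector $\nu$ is
\begin{equation}\label{pulse}
b(t)=\tau\beta(t/\tau)\nu .
\end{equation}
Its rate is $v\nu$, where $v=\beta'(t/\tau)$ equals $0,1,0$ at $t=-\tau,0,\tau$.

\head{Lemma 5} Suppose that the law of spacecraft 2 has acceleration rank at most two. There are a maneuver $r_0\not\equiv0$ along a fixed axis and a smooth vector field $\Phi$ near $0\in\R^6$, with $\Phi(0)\ne0$, that have the following property. For each small $\zeta_1^*\in\mathcal Z_{r_0}$ with $\operatorname{rank}J(\zeta_1^*)=2$, there is a vector $\nu$ such that the total drift of the two moves
\begin{equation}\label{pair}
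r_0+b\ \text{ with }\gamma_0\to\gamma_1,\qquad r_0-b\ \text{ with }\gamma_1\to\gamma_0
\end{equation}
converges uniformly, as $\tau\to0$, to a smooth field $\Psi^0$ with $\Psi^0(\zeta_1^*,\zeta_2)=(0,\Phi(\zeta_2))$.

\head{Proof} Symbols without an index refer to spacecraft 2. Choose $k\ne0$ with $F(0)k=0$, a unit vector $n_0\perp J_1k$, and a nonzero maneuver $r_0=\phi(t)n_0$. Choose $\zeta$ with $T_2(\zeta)n_0=k$. Then $\zeta\notin\mathcal Z_{r_0}$, so Lemma 4 gives
$$0\ne D\zeta=\int\ddot\phi(t)\,U(t)k\,dt .$$
After shifting $r_0$ in time, $U(0)k\ne0$. The range of $J(\zeta_1^*)$ is $n_0^\perp$, so there is a $\nu$ with $T_1(\zeta_1^*)\nu=k$.

On $[-\tau,\tau]$, use $t/\tau$ as time. The differentials $dX_i$ and, by \eqref{struct}, $q_{\zeta_i}dt$ are linear in $dt$ and $\ddot r\,dt=\ddot r_0\,dt\pm\nu\,dv$. Hence the drift is smooth in $(\tau,\nu,z)$ up to $\tau=0$, where only the terms in $dv$ survive on this interval. It remains to evaluate the limit at $\zeta_1=\zeta_1^*$.

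Spacecraft 1 responds ideally to $r_0$. The pulse adds $\pm vB_1\nu$ to $X_1$, so $e_1=0$ and $\dot e_1=\pm vk$. Its contribution to $\Psi_1$ is the integral, with respect to $v$, of a function of $v$ alone. This is zero because $v$ returns to zero. The response is ideal again afterwards, so $\Psi^0_1=0$.

For spacecraft 2, put $\nu_j=\nu+\gamma_jk$ for $j=0,1$, and $\kappa=\nu_1-\nu_0=(\gamma_1-\gamma_0)k$. During the pulse, $\ddot d\,dt$ equals $a\,dv$ before the switch and $a'dv$ after it, where
$$(a,a')=(\nu_0,\nu_1)\ \text{ in the first move},\qquad (a,a')=(-\nu_1,-\nu_0)\ \text{ in the second}.$$
In both moves $a'-a=\kappa$, and $X$ jumps by $(0,-\kappa,0,0,\kappa)$. Let $\bar X$ be the response to $r_0$ alone. During the pulse, $X=\bar X(0)+vBa$ before the switch and $X=\bar X(0)+vBa'+\xi$ after it, with
$$\xi=(0,-\kappa,0,0,\kappa)-B\kappa=-\big(0,\ \kappa+T_2(\zeta_2)\kappa,\ F(\zeta_2)\kappa,\ 0,\ 0\big).$$
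The pulse therefore contributes
$$\tfrac12P(a,Ba)-\tfrac12P(a',Ba')-P(\kappa,\bar X(0))-P(a',\xi).$$
When the two moves are added, the first two terms cancel, and the two values of $a'$ sum to $\kappa$. So $\Psi_2^0(\zeta_1^*,\zeta_2)$ equals
$$\Phi(\zeta_2)=2\int_{-\infty}^0q(\bar X,\ddot r_0)\,dt+2\int_0^\infty q(\bar X+e^{At}\xi,\ddot r_0)\,dt-P(\kappa,2\bar X(0)+\xi).$$
This depends on neither $\zeta_1^*$ nor $\nu$. At $\zeta_2=0$, the response $\bar X$ is ideal and $\xi=-\iota\kappa$, because $F(0)\kappa=0$. By \eqref{struct} and \eqref{D},
$$\Phi(0)=-2U(0)\kappa+O(|\kappa|^2).$$
This is nonzero once $k$ is replaced by a small enough multiple of itself. \done

\head{Theorem 1} Let both spacecraft in \eqref{net} use regular certainty-equivalence laws, and let the law of spacecraft 2 have acceleration rank at most two. For every $\epsilon>0$ there is a $\mu>0$ with the following property. Take any switching times with $t_{n+1}-t_n\to\infty$. For almost every initial state in some neighborhood of $(x,z)=0$, there is a smooth reference of size at most $\epsilon$, with every derivative bounded, for which the solution is bounded and
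$$\limsup_{t\to\infty}\ \max_{i=1,2}|\sigma_i(t)-\sigma^r(t)|\ge\mu .$$

\head{Proof} \emph{Step 1: constants.} Fix a maneuver $r_*$ whose accelerations span $\R^3$, so that $\mathcal Z_{r_*}=\{0\}$. Take $\rho>0$ so small that the preceding estimates apply from the ball $|z|\le4\rho$, and that $\Phi(0)^T\Phi(\zeta)\ge|\Phi(0)|^2/2$ for $|\zeta|\le2\rho$. Every trajectory of $\Phi$ from $|\zeta|\le\rho$ then reaches $|\zeta|=2\rho$.

By Lemmas 2 and 4, there is a $\bar\lambda$ with the following property. Start in $|z|\le4\rho$, follow the drift of $r_*$ for time $\bar\lambda$, and then follow the drift of $r_0$ forever. The trajectory converges to a point $\Pi(z)\in\mathcal Z_{r_0}\times\mathcal Z_{r_0}$ of norm less than $\rho$. The first component $\Pi_1$ depends only on $\zeta_1$ and is a $C^1$ submersion into $\mathcal Z_{r_0}$.

For $z\ne0$, the first-order errors $e_1,e_2$ produced by $r_*$ do not both vanish. Indeed, $e_1\equiv0$ forces $\zeta_1=0$ and $d_2=r_*$, and then $e_2\equiv0$ forces $\zeta_2=0$. By compactness and Lemma 3, there are therefore a rational $\delta_0>0$ and a $\mu>0$ such that the following holds. The maneuver $\delta_0r_*$ has size at most $\epsilon$. Performed from $\rho\le|z|\le3\rho$ and $|x|\le\delta_0^2$, it makes some $|e_i|$ reach $2\mu$ and changes $z$ by less than $\rho$. At that instant $\max_i|\tilde\sigma_i|\ge\mu$. None of these constants depends on the switching times.

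\emph{Step 2: one cycle.} Suppose that the moves chosen so far leave a rest value $z$ with $|z|<4\rho$ and
\begin{equation}\label{generic}
\operatorname{rank}J(\Pi_1(\zeta_1))=2 .
\end{equation}
Apply Lemma 5 with $\zeta_1^*=\Pi_1(\zeta_1)$. The trajectory of $\Psi^0$ from $\Pi(z)$ keeps $\zeta_1=\zeta_1^*$ and reaches $|\zeta_2|=2\rho$, a point of the open shell $\rho<|z|<3\rho$. By continuous dependence, the drift of \eqref{pair} also reaches this shell, for small $\tau$ and from every point close enough to $\Pi(z)$.

Use Lemma 3 three times. Follow the drift of $r_*$ for time $\bar\lambda$, the drift of $r_0$ for a long finite time, and then the drift of \eqref{pair}. This brings the rest value into the shell. After a pause, perform $\delta_0r_*$ once. The tracking error reaches $\mu$, and the new rest value again has norm less than $4\rho$.

\emph{Step 3: infinitely many cycles.} Start with the reference at zero. Only finitely many gaps are short, so every small enough initial state has a rest value of norm less than $4\rho$.

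The choices in Step 2 tolerate small perturbations. Hence all amplitudes, pulse widths and pulse vectors may be taken rational, and each move may be placed at a rational time or at a switching time. Only countably many finite sequences of moves can then occur. For each of them, consider the map from the initial state of spacecraft 1 to $\Pi_1$ of its rest value. Spacecraft 1 does not feel the switching, so this map is a finite-time flow, followed by the limit map of Lemma 2 and by $\Pi_1$. It is thus a $C^1$ submersion on the open set where the solution stays in the neighborhood.

The matrices of rank less than two form a null subset of $\mathcal Z_{r_0}$, and the preimage of a null set under a submersion is null. So, outside one null set of initial states, \eqref{generic} holds at every stage, and Step 2 can be repeated forever.

In the $n$th cycle, take the amplitudes in Lemma 3 so small that the reference and its first $n+2$ derivatives are at most $\epsilon$ during those moves. The remaining move $\delta_0r_*$ is the same in every cycle. The resulting reference has the stated properties. \done

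\head{Remark 1} For the controller \eqref{ld}, tracking can fail in any network that alternates across an elementary switch with gaps tending to infinity. Let the switch be at $i$, and choose $j$ with $c_j\ne0$. Start all other spacecraft with zero errors and exact estimates, which they keep by Lemma 1 and \eqref{lyap}. Spacecraft $j$ is an ancestor of $i$ in one of the two graphs, so it is a descendant of $i$ in neither. Hence $j$ and $i$ form the system \eqref{net} with $\gamma=(\mathcal L^{-1})_{ij}$, and the switch changes $\gamma$ by $-c_j$.

\head{Remark 2} Theorem 1 allows any number of auxiliary states, provided that the acceleration rank is below three. The reference may depend on the initial state and on the switching times. The theorem makes no claim about laws outside Definition 2, such as discontinuous laws, laws that reset at switches, or laws that exchange controller states.

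\section{Distributed Adaptive Attitude Tracking of Periodic References}

The references of Section 3 need not be periodic or persistently exciting. This section determines how much switching the controller \eqref{ld} tolerates when they are both. Put $Y^r=Y(\sigma^r,\dot\sigma^r,\dot\sigma^r,\ddot\sigma^r)$.

\head{Definition 3} A periodic $C^2$ reference is \emph{exciting} if $Y^r\zeta\equiv0$ implies $\zeta=0$.

\medskip
Let $y_i=(e_i,\dot e_i,\zeta_i)$. Since $y_i=0$ is an equilibrium for every value of $p_i$, the linearization about $y=0$ decouples between switches:
\begin{equation}\label{lin}
\dot e_i=-\Lambda_ie_i+s_i,\qquad H_i\dot s_i+(C_i+K_i)s_i=Y^r\zeta_i,\qquad \dot\zeta_i=-\Gamma_i(Y^r)^Ts_i .
\end{equation}
Here $H_i$ and $C_i$ are evaluated on the reference.

\head{Theorem 2} Let all spacecraft use \eqref{ld}, with any inertias and gains, and let $\mathcal F$ be a finite family of admissible graphs.

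(a) Suppose that the union of $\mathcal F$ is acyclic. For every exciting periodic reference and every switching signal with a positive dwell time, $y=0$ is locally exponentially stable and attracts every solution.

(b) Suppose that $\mathcal F$ is connected and its union has a cycle. For all $\epsilon,\tau_d>0$, there are a smooth exciting periodic reference of size at most $\epsilon$ and a switching signal with the same period and dwell time $\tau_d$ for which $y=0$ has a Floquet multiplier outside the unit circle. In particular, $y=0$ is unstable.

\head{Proof} (a) Number the spacecraft so that every edge of the union goes from a lower index to a higher one. The identity \eqref{lyap} also holds for \eqref{lin}. If $s_i=0$ over a period, then $\zeta_i$ is constant and $Y^r\zeta_i\equiv0$, so $\zeta_i=0$. Thus the periodic $(s_i,\zeta_i)$ system is exponentially stable, and so is \eqref{lin}. The jumps are unit lower triangular and are separated by the dwell time. By induction, the linearization of the first $i$ spacecraft is uniformly exponentially stable. The nonlinear remainder is uniformly quadratic, so this subnetwork is locally exponentially stable, uniformly in the initial time.

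For global attraction, suppose that $y_1,\dots,y_{i-1}$ tend to zero. They then do so exponentially. So do $\tilde\sigma_j$ and its first two derivatives for $j<i$, and the jumps of $(e_i,\dot e_i)$ are summable. By Property 1, so are the jumps of $\sqrt{V_i}$. Hence \eqref{lyap} shows that $V_i$ is bounded and $s_i\in L^2$. It follows that $e_i$ is bounded and in $L^2$, and so $\sigma_i$ is bounded. Property 1 then bounds $s_i$. The solution therefore exists for all time, and $\ddot\sigma_i$ is bounded.

Now $\tilde\sigma_i$ and $\dot{\tilde\sigma}_i$ are Lipschitz and square integrable, so they tend to zero. Consequently $\dot\zeta_i\to0$ and
$$\ddot{\tilde\sigma}_i=H_i(\sigma^r)^{-1}Y^r\zeta_i+o(1).$$
Integrating over subintervals of a period shows that every limit point $\zeta$ of $\zeta_i$ has $Y^r\zeta\equiv0$. Thus $y_i\to0$, which completes the induction.

(b) In \eqref{lin}, take $\sigma^r=\delta b$ with $b$ the pulse \eqref{pulse}, and make an elementary switch at $i$ at time zero. Then $H_j=16J_j+O(\delta)$, $C_j=O(\delta)$ and $Y^r=16\delta L(\ddot b)+O(\delta^2)$. Start with $e=s=0$. The coefficient of $\delta$ in $e_j$ is $O(\tau)$. In $s_j$ it is $vT_j(\zeta_j)\nu+O(\tau)$, except that $s_i$ gains the term $\sum_jc_jT_j(\zeta_j)\nu$ after the switch.

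The integral of $v\,dv$ over the pulse is zero, and the integral of $dv$ after the switch is $-1$. So the pulse multiplies $z=(\zeta_1,\dots,\zeta_N)$ by
\begin{equation}\label{step}
I+\delta^2\big(R+O(\tau)\big)+O_\tau(\delta^3),\qquad (Rz)_i=16\,\Gamma_iL(\nu)^T\sum_jc_jT_j(\zeta_j)\nu,
\end{equation}
where the other blocks of $Rz$ are zero. The reverse switch gives $-R$, and a pulse without a switch gives $R=0$. During a pause $z$ is constant and $(e,s)$ decays.

Take the set $\mathcal I$ of Lemma 1 and one corresponding vector $c^{(i)}$ for each $i\in\mathcal I$. Choose $m\in\R^N$, supported on $\mathcal I$, with $m^Tc^{(i)}\ne0$ for all $i\in\mathcal I$. Put $z^*=(m_1\theta_1,\dots,m_N\theta_N)$. Since $T_j(\theta_j)=I$, a pulse with the chosen switch at $i$ has
$$(Rz^*)_i=16\,(m^Tc^{(i)})\,\Gamma_iL(\nu)^T\nu .$$
The vectors $L(\nu)^T\nu$ span $\R^6$, because $\zeta^TL(\nu)^T\nu=\nu^TJ(\zeta)\nu$. Both signs are available, and $\nu$ can be scaled. Hence some finite list of pulses has matrices $R$ whose sum $\bar R$ satisfies $\bar Rz^*=z^*$.

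Append three pulses along the coordinate axes, without switches. They make the reference exciting. Indeed, if $\omega^r=\Omega(t)\nu$, then $G^TY^r\zeta=\dot\Omega J(\zeta)\nu+\Omega^2\nu\times J(\zeta)\nu$, and the two terms are orthogonal.

The product of the matrices \eqref{step} is $I+\delta^2(\bar R+O(\tau))+O_\tau(\delta^3)$. Choose $\tau$ small and then $\delta$ small. The reference then has size at most $\epsilon$, and the product has an eigenvalue with real part greater than one.

Follow each pulse by a pause, and change in the middle of the pause to the graph needed for the next pulse. Repeat this periodically. As the pauses lengthen, the monodromy matrix converges to a matrix that acts on $\{e=s=0\}$ as the above product. So all long enough pauses give a multiplier outside the unit circle. \done

\head{Remark 3} The period in (b) depends on $\tau_d$, so there is no conflict with \cite{hm}. A longer dwell time does not help because the error is stored in the estimates, which do not decay while the reference is at rest.

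\section{Distributed Adaptive Attitude Tracking with Three Auxiliary States}

This section shows that the bound of Theorem 1 is attained. Following \cite{wang,wrc}, the commanded rate is generated by a filter, so that the error driving the adaptation does not jump. The factor $\ell_i=\ell(\sigma_i)$ compensates for the lack of a uniform lower bound in Property 1. Let
\begin{equation}\label{new}
\begin{gathered}
\dot\eta_i=-\eta_i+\ddot\sigma_i^d+2\dot\sigma_i^d+\sigma_i^d,\qquad
\omega_i^c=G^{-1}(\sigma_i)(\eta_i-\sigma_i),\qquad \tilde\omega_i=\omega_i-\omega_i^c,\\
Z_i=L\big(\dot\omega_i^c-(\dot\ell_i/\ell_i)\tilde\omega_i\big)+S(\omega_i)L(\omega_i),\\
u_i=Z_i\hat\theta_i-K_i\tilde\omega_i,\qquad \dot{\hat\theta}_i=-\ell_i^2\,\Gamma_iZ_i^T\tilde\omega_i,
\end{gathered}
\end{equation}
where $\eta_i\in\R^3$. The derivatives $\dot\omega_i^c$ and $\dot\ell_i$ are known functions of $\sigma_i,\omega_i,\eta_i$ and $p_i$.

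\head{Theorem 3} For any symmetric positive definite $K_i,\Gamma_i$ and any inertias, \eqref{new} is a regular certainty-equivalence law of acceleration rank three. It solves the attitude tracking problem under every switching among admissible graphs with a positive dwell time.

\head{Proof} By \eqref{plant} and \eqref{new},
$$J_i\frac{d}{dt}(\ell_i\tilde\omega_i)=\ell_i(Z_i\zeta_i-K_i\tilde\omega_i).$$
Consider
$$\widehat V_i=\tfrac12\ell_i^2\tilde\omega_i^TJ_i\tilde\omega_i+\tfrac12\zeta_i^T\Gamma_i^{-1}\zeta_i .$$
This function is continuous at switches, and its derivative is $-\ell_i^2\tilde\omega_i^TK_i\tilde\omega_i$. Put $\bar s_i=G\tilde\omega_i=\dot\sigma_i+\sigma_i-\eta_i$, so that $|\bar s_i|=\ell_i|\tilde\omega_i|$. Then $\zeta_i$ and $\bar s_i$ are bounded, and $\bar s_i\in L^2$. Between switches,
\begin{equation}\label{sbar}
\dot{\bar s}_i+\bar s_i=\ddot e_i+2\dot e_i+e_i .
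\end{equation}
Hence $\chi=\dot{\tilde\sigma}+\tilde\sigma-(\mathcal L^{-1}\otimes I)\bar s$ satisfies $\dot\chi=-\chi$ between switches.

The matrices $\mathcal L^{-1}=\sum_{n<N}W^n$ are uniformly bounded. So each jump of $\chi$ is at most a constant times $|\bar s|$, and the dwell time makes $\chi$ bounded. Therefore $\sigma_i$, $\omega_i$ and $\eta_i$ are bounded, and the solution exists for all time.

Each $\ddot\sigma_i$ is affine in $\ddot\sigma_i^d$ with bounded coefficients. Induction along the current acyclic graph bounds all accelerations. Thus $\bar s$ is Lipschitz, and $\bar s\to0$ by Barbalat's lemma. The jumps of $\chi$ tend to zero, so $\chi\to0$. It follows that $\dot{\tilde\sigma}+\tilde\sigma\to0$, and hence $\tilde\sigma\to0$ and $\dot{\tilde\sigma}\to0$.

It remains to check Definition 2. Both $Z_i$ and $\tilde\omega_i$ vanish at $(x_i,p_i)=0$. With $p_i=0$ and an exact frozen estimate, $\eta_i$, $\bar s_i$ and $\sigma_i$ decay exponentially. This gives (A1). For one spacecraft started at rest with $x_i=0$, \eqref{sbar} gives $\dot e_i+e_i=\bar s_i$, so the decrease of $\widehat V_i$ gives (A2) and (A3). Finally, $F=I_3$. \done

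\section{Numerical Example}

The instability of Theorem 2 can be computed in closed form. Take two spacecraft with $J_1=J_2=I_3$ and the gains used in \cite{ld}, namely $\Lambda_i=I_3$, $K_i=3I_3$ and $\Gamma_i=3I_6$. Let $\mathcal F$ consist of the chains $0\to1\to2$ and $0\to2\to1$ and the star in which both spacecraft follow the leader.

Use pulses about the first axis. The first components of $e_i$ and $s_i$, together with the $(1,1)$ entries of the inertia errors, span an invariant subspace of \eqref{lin}. Denote these scalars by $e_i,s_i,\zeta_i$. As $\tau\to0$ with the pulse vector fixed, \eqref{lin} reduces during a pulse to
$$de_i=0,\qquad ds_i=\zeta_i\,d\dot\sigma^r,\qquad d\zeta_i=-48s_i\,d\dot\sigma^r .$$
So $(\sqrt{48}\,s_i,\zeta_i)$ rotates through the angle $\sqrt{48}\,\dot\sigma^r$. Choose the rate at the switch to be $\pi/(8\sqrt3)\approx0.227$. The first half of the pulse then turns each inertia error entirely into a rate error, and the second half turns it back.

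A switch from $0\to1\to2$ to the star adds $s_1$ to $s_2$, so this pulse adds $\zeta_1$ to $\zeta_2$. A second pulse, with a switch from $0\to2\to1$ to the star, adds $\zeta_2$ to $\zeta_1$. The switches from the star back to the chains are made during the pauses. In the limit, one period multiplies $(\zeta_1,\zeta_2)$ by
$$\begin{bmatrix}1&1\\0&1\end{bmatrix}\begin{bmatrix}1&0\\1&1\end{bmatrix}=\begin{bmatrix}2&1\\1&1\end{bmatrix}.$$
For pauses of any fixed length, a Floquet multiplier therefore tends to $(3+\sqrt5)/2\approx2.618$ as $\tau\to0$. By Theorem 3, the law \eqref{new} tracks each of these references under the same switching.

\section{Conclusions}

This paper has examined how far the tracking result of \cite{ld} extends to switching acyclic graphs. Among regular certainty-equivalence laws that use averaged neighbor data, three auxiliary states are necessary, even for one arbitrarily slowly switching weight. They are also sufficient for every positive dwell time. For exciting periodic references and finite connected families of graphs, some dwell time makes the original controller stable for all such references exactly when the union of the graphs is acyclic. Whether three auxiliary states are also necessary for smooth laws outside this class remains open.

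\end{document}
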